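# The Exact Autocorrelation Structure of Higher-Order Circular Markov Processes with an Arbitrary Mean Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogata and Shiohama described the circular autocorrelation function (CACF), circular partial autocorrelation function (CPACF) and spectral density of a circular mixture transition distribution process of order $p$ whose binding density has mean direction zero. We obtain all three for every binding density with positive mean resultant length. The CACF is always that of an ARMA process with orders at most $p(2p-1)$ and $2p(p-1)$. For $p\ge2$, both orders are attained for almost all mixing weights, unless the mean direction and the signs of association belong to one of four explicit families. In those families the autoregressive order is at most $p^2$. The CPACF cuts off exactly at lag $p$. We also derive the limit laws of the sample CACF and CPACF at fixed lags. Beyond lag $p$, the sample CPACF multiplied by the sample size converges to the determinant of a Gaussian matrix.

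**keywords:** ARMA order, circular statistics, Galois group, Markov process, partial autocorrelation, spectral density

## 1 Introduction

Wind bearings, headings of animals and times of day are points on a circle, and their analysis requires tools that do not depend on the choice of origin. Mardia and Jupp (2000) give a general account. For such data, Fisher and Lee (1983) defined a correlation coefficient as a ratio of determinants, and Fisher and Lee (1994) used it in time-series analysis.

The bivariate distributions of Wehrly and Johnson (1980) yield first-order Markov processes on the circle, governed by a binding density. With uniform marginals, their circular autocorrelation function (CACF) is a geometric sequence. Holzmann et al. (2006) treated the von Mises binding density. Abe et al. (2017) treated an arbitrary one and also studied the sample CACF.

Ogata and Shiohama (2023) built processes of any order $p$ from these kernels, using the mixture transition distribution (MTD) of Raftery (1985). Assuming that the binding density has mean direction zero, they proved that the CACF is a product of two AR($p$) autocorrelation functions. Under the same assumption they found the circular partial autocorrelation function (CPACF) and the spectral density. For other mean directions they gave a matrix recursion. They left open both the structure in that case and the asymptotic behavior of the sample CACF and CPACF.

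We solve both problems for every binding density with positive mean resultant length. The CACF has $p(2p-1)$ possible exponential modes, whereas the product formula allows only $p^2$. Our main result, Theorem 3, determines when all the modes are present. For $p\ge2$ this happens for almost all mixing weights, except in four explicit families of mean directions and signs. Thus the product formula is false in general. The cut-off property of the CPACF, on the other hand, holds for every mean direction.

Several ingredients come from earlier work. Zheng et al. (2022) obtained invariant marginals and autocorrelation recursions for real-valued MTD models, and Engel (1984) studied the orders of products of ARMA processes. Our treatment of the CPACF applies standard multivariate prediction theory (Whittle, 1963; Dégerine, 1990). The lower bound on the order rests on a Galois group, which we compute by the method of Harris (1979): prove double transitivity from an incidence variety, and then find a short cycle by local monodromy. As for sampling theory, Fisher and Lee (1983) found a double exponential limit for their coefficient under independence with uniform marginals, and López-Oriona and Vilar (2026) developed tests of the i.i.d. hypothesis for circular series. Our limits hold under serial dependence, where fourth moments enter as in the vector autoregressions of Francq and Raïssi (2007).

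Section 2 sets out the model and its stationarity. Section 3 treats the CACF, the CPACF and the spectral density, and Section 4 treats the sample functions. Section 5 concludes. The proofs are collected in Appendix A.

## 2 Circular MTD Models with a General Binding Density

The MTD-AR($p$) process $\{\Theta_t\}$ has the transition density

$$
f(\theta_t\mid\theta_{t-1},\theta_{t-2},\ldots)=\sum_{i=1}^p a_i\,g(\theta_t-q_i\theta_{t-i}).\tag{1}
$$

The binding density $g$ is any density on the circle, and $q=(q_1,\ldots,q_p)\in\{-1,1\}^p$. The weights $a=(a_1,\ldots,a_p)$ are nonnegative, sum to one, and satisfy $a_p>0$. Write

$$
\int e^{\mathrm i\theta}g(\theta)\,d\theta=\rho e^{\mathrm i\mu}.
$$

Since $g$ is a density, $\rho<1$. Our only assumption makes the mean direction $\mu$ well defined.

**Assumption 1.** The mean resultant length satisfies $\rho>0$.

Put $U_t=(\cos\Theta_t,\sin\Theta_t)^T$ and

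$$
D=\rho\begin{pmatrix}\cos\mu&-\sin\mu\\ \sin\mu&\cos\mu\end{pmatrix},\qquad
Q_i=\begin{pmatrix}1&0\\0&q_i\end{pmatrix},\qquad A_i=a_iDQ_i .
$$

Throughout, $\mathcal F_t=\sigma(\Theta_u:u\le t)$, $B$ is the backshift operator, $\operatorname{adj}$ is the adjugate, and $\|\cdot\|$ is the spectral norm.

### 2.1 Stationarity and mixing

**Theorem 1.** *For every $g$, $q$ and $a$, the Markov chain $(\Theta_t,\ldots,\Theta_{t-p+1})$ is uniformly ergodic. In its unique stationary version, $\Theta_t$ is uniformly distributed and*

$$
U_t=\sum_{i=1}^pA_iU_{t-i}+\varepsilon_t,\qquad E(\varepsilon_t\mid\mathcal F_{t-1})=0,\qquad
\Sigma:=E(\varepsilon_t\varepsilon_t^T)\succeq\frac{1-\rho^2}{2}I_2 .\tag{2}
$$

From now on the process is stationary. The matrices $\Gamma_k=E(U_{t+k}U_t^T)$ then satisfy the recursion of Ogata and Shiohama (2023):

$$
\Gamma_0=\tfrac12I_2,\qquad \Gamma_{-k}=\Gamma_k^T,\qquad \Gamma_k=\sum_{i=1}^pA_i\Gamma_{k-i}\quad(k\ge1).\tag{3}
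$$

## 3 Time-Series Structures for an Arbitrary Mean Direction

Define

$$
\Phi(z)=I_2-\sum_{i=1}^pA_iz^i,\qquad b_i=\rho a_i,\qquad
P(z)=\sum_{q_i=1}b_iz^i,\qquad N(z)=\sum_{q_i=-1}b_iz^i .
$$

Expanding the determinant gives

$$
\Delta(z):=\det\Phi(z)=1-2P(z)\cos\mu+P(z)^2-N(z)^2=\prod_{i=1}^{2p}(1-\lambda_iz).\tag{4}
$$

The leading coefficient is $q_pb_p^2\ne0$, and $\|\sum_iA_iz^i\|\le\rho$ for $|z|\le1$. Hence $0<|\lambda_i|<1$. Set

$$
M=p(2p-1),\qquad \chi(z)=\prod_{i<j}(1-\lambda_i\lambda_jz)=\sum_{j=0}^M\chi_jz^j .
$$

The $\chi_j$ are symmetric in the $\lambda_i$, so they are real polynomials in the weights.

### 3.1 Circular autocorrelation functions

The CACF is $r_k=\det\Gamma_k/\det\Gamma_0=4\det\Gamma_k$. It is even in $k$.

**Theorem 2.** *Let Assumption 1 hold. Then*

$$
\chi(B)r_k=0\qquad\text{for all }k>M-p.\tag{5}
$$

*If $\lambda_1,\ldots,\lambda_{2p}$ are distinct, then*

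$$
r_k=\sum_{i<j}C_{ij}(\lambda_i\lambda_j)^{|k|},\qquad C_{ij}=4\operatorname{tr}\{\operatorname{adj}(K_i)K_j\},\tag{6}
$$

*where*

$$
K_i=\frac{\operatorname{adj}\{\Phi(1/\lambda_i)\}\;\Sigma\;\{\Phi(\lambda_i)^T\}^{-1}}{\prod_{j\ne i}(1-\lambda_j/\lambda_i)} .
$$

*In that case $\Sigma$ is the unique symmetric solution of the linear equation $\sum_iK_i=\frac12I_2$.*

With repeated roots, (5) gives the same exponential modes with coefficients that are polynomials in $k$.

We next ask whether (5) can be shortened. The *order* of a sequence $(x_k)$ is the least degree of a polynomial $\pi$ with $\pi(0)=1$ and $\pi(B)x_k=0$ for all large $k$. We call $(\mu,q)$ *exceptional* if at least one of the following holds:

- (E1) $\sin\mu=0$;
- (E2) $q_1=\cdots=q_p$;
- (E3) $q_i=(-1)^i$ for all $i$;
- (E4) $q_i=(-1)^{i+1}$ for all $i$, and $\cos\mu=0$.

With $g$ and $q$ fixed, *almost all weights* means all weights outside the zero set of some nonzero polynomial in $a_1,\ldots,a_{p-1}$.

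**Theorem 3.** *Let $p\ge2$. Fix $q$ and any $g$ satisfying Assumption 1.*

*(a) If $(\mu,q)$ is exceptional, the CACF has order at most $p^2$ for all weights.*

*(b) Otherwise, the CACF has order exactly $p(2p-1)$ for almost all weights. More precisely, for almost all weights the products $\lambda_i\lambda_j$, $i<j$, are distinct and every $C_{ij}$ in (6) is nonzero.*

A product of two sequences of order at most $p$ has order at most $p^2$. In case (b), therefore, the CACF is not such a product for almost all weights. Theorem 2 of Ogata and Shiohama (2023) belongs to (E1). When $\mu$ is not a multiple of $\pi/2$, case (b) covers all but three of the $2^p$ sign vectors.

**Remark 1 (MTD-AR(1) case).** Here $M=1$ and $\lambda_1\lambda_2=q_1\rho^2$. Thus (5) gives $r_k=(q_1\rho^2)^{|k|}$, as in Abe et al. (2017), and $\mu$ has no effect.

**Remark 2 (MTD-AR(2) case).** Let $q=(1,-1)$, $u=Ee^{\mathrm i(\Theta_1-\Theta_0)}$ and $v=Ee^{\mathrm i(\Theta_1+\Theta_0)}$. Conditioning on the past gives $u=e^{\mathrm i\mu}(b_1+b_2\bar v)$ and $v=e^{\mathrm i\mu}b_2u$. Hence

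$$
r_1=|u|^2-|v|^2=b_1^2(1-b_2^2)\left\{\frac{\cos^2\mu}{(1-b_2^2)^2}+\frac{\sin^2\mu}{(1+b_2^2)^2}\right\}.
$$

For $a=(0.3,0.7)$ and $\rho=0.9$, this falls from about $0.121$ at $\mu=0$ to about $0.023$ at $\mu=\pi/2$. The order is at most four when $\mu$ is a multiple of $\pi/2$. For every other $\mu$ it is six, except for finitely many values of $a_1$.

### 3.2 Circular partial autocorrelation functions

Let $\varepsilon_{t,s}=U_t-\sum_{j=1}^s\Xi_{s,j}U_{t-j}$ be the error of the best linear prediction of $U_t$ from $U_{t-1},\ldots,U_{t-s}$. Let $\varepsilon^*_{t,s}$ be the corresponding error from $U_{t+1},\ldots,U_{t+s}$. Denote their covariance matrices by $V_s$ and $V_s^*$. Ogata and Shiohama (2023) define the CPACF by

$$
\psi_s=\frac{\det E(\varepsilon_{t,s-1}\varepsilon^{*T}_{t-s,s-1})}{(\det V_{s-1}\det V^*_{s-1})^{1/2}} .
$$

We use the block Toeplitz matrices $R_s=[\Gamma_{j-i}]_{i,j=1}^s$ and $R_s^+=[\Gamma_{j-i+1}]_{i,j=1}^s$.

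**Theorem 4.** *Under Assumption 1, for every $s\ge1$,*

$$
\psi_s=\det\Xi_{s,s}=\frac{\det R_s^+}{\det R_s}.\tag{7}
$$

*In particular, $\psi_p=q_p\rho^2a_p^2\ne0$, and $\psi_s=0$ for all $s>p$.*

When the $\Gamma_k$ are symmetric, transposing $R_s^+$ and moving its first block column to the end turns (7) into Theorem 3 of Ogata and Shiohama (2023).

**Remark 3 (MTD-AR(1) case).** The placement of transposes matters when $\sin\mu\ne0$. Take $q_1=1$, so that $\Gamma_k=D^k/2$ for $k\ge0$. The lag 2 sample CPACF of Ogata and Shiohama, which was designed for $\mu=0$, converges to

$$
\begin{vmatrix}\Gamma_0&\Gamma_1\\ \Gamma_1^T&\Gamma_2\end{vmatrix}\bigg/
\begin{vmatrix}\Gamma_0&\Gamma_1\\ \Gamma_1^T&\Gamma_0\end{vmatrix}
=\frac{\det(D^2-\rho^2I_2)}{(1-\rho^2)^2}=\frac{4\rho^4\sin^2\mu}{(1-\rho^2)^2},
$$

although $\psi_2=0$. For this reason Section 4 uses the sample version of (7).

### 3.3 Spectral density functions

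The circular spectral density is $f_\Theta(\omega)=(2\pi)^{-1}\sum_ke^{-\mathrm ik\omega}\det\Gamma_k$.

**Theorem 5.** *Under Assumption 1, $f_\Theta$ is strictly positive and*

$$
f_\Theta(\omega)=\frac{\sum_{|h|\le M-p}t_he^{-\mathrm ih\omega}}{8\pi|\chi(e^{-\mathrm i\omega})|^2},\qquad
t_h=\sum_{j,l=0}^M\chi_j\chi_l\,r_{h-j+l}.\tag{8}
$$

*If the $\lambda_i$ are distinct, then also*

$$
f_\Theta(\omega)=\frac1{8\pi}\sum_{i<j}C_{ij}\,\frac{1-\lambda_i^2\lambda_j^2}{1-2\lambda_i\lambda_j\cos\omega+\lambda_i^2\lambda_j^2}.\tag{9}
$$

*The CACF is the autocorrelation function of a causal, invertible ARMA process with orders at most $p(2p-1)$ and $2p(p-1)$. If $p\ge2$ and $(\mu,q)$ is not exceptional, neither order can be lowered, for almost all weights.*

## 4 Estimation of the CACF and CPACF

From $\Theta_1,\ldots,\Theta_n$, form $\widehat\Gamma_k=(n-k)^{-1}\sum_{t=k+1}^nU_tU_{t-k}^T$ and $\widehat\Gamma_{-k}=\widehat\Gamma_k^T$ for $k\ge0$. Substituting these matrices for the $\Gamma_k$ defines

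$$
\hat r_k=\frac{\det\widehat\Gamma_k}{\det\widehat\Gamma_0},\qquad
\hat\psi_s=\frac{\det\widehat R_s^+}{\det\widehat R_s}.
$$

The limits involve the centered variables

$$
\eta_{k,t}=4U_{t-k}^T\operatorname{adj}(\Gamma_k)U_t-2r_k,\qquad
\zeta_{s,t}=\varepsilon^{*T}_{t-s,s-1}(V^*_{s-1})^{-1}\operatorname{adj}(\Xi_{s,s})\,\varepsilon_{t,s},
$$

and the standardized innovations $e_t=\Sigma^{-1/2}\varepsilon_t$ and $e_t^*=(V_p^*)^{-1/2}\varepsilon^*_{t,p}$.

**Theorem 6.** *Let Assumption 1 hold, fix an integer $S>p$, and let $n\to\infty$.*

*(a) The variables $\sqrt n(\hat r_k-r_k)$, $1\le k\le S$, and $\sqrt n(\hat\psi_s-\psi_s)$, $1\le s\le p$, converge jointly to a centered normal law. Its covariance matrix is $\sum_{h\in\mathbb Z}E(W_0W_h^T)$, where $W_t=(\eta_{1,t},\ldots,\eta_{S,t},\zeta_{1,t},\ldots,\zeta_{p,t})^T$.*

*(b) Let $G_s$, $s>p$, be centered, jointly Gaussian $2\times2$ matrices with the same joint covariances as the matrices $e_te_{t-s}^{*T}$. Then*

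$$
(n\hat\psi_{p+1},\ldots,n\hat\psi_S)\ \xrightarrow{d}\ (\det G_{p+1},\ldots,\det G_S).
$$

*Each $\det G_s$ is distributed as a weighted sum of four independent chi-square variables with one degree of freedom. Two weights are positive, two are negative, and their sum is zero.*

*(c) As $s\to\infty$, $\operatorname{cov}(\operatorname{vec}G_s)\to I_4$ at a geometric rate, and $\det G_s$ converges to the Laplace law with density $\frac12e^{-|x|}$.*

Significance bands for the CPACF beyond lag $p$ therefore have width of order $1/n$. If $\delta_n\to0$ and $n\delta_n\to\infty$, then $\max\{s\le S:|\hat\psi_s|>\delta_n\}$ equals $p$ with probability tending to one. This rule needs no parametric model for $g$ and no search over sign vectors.

**Remark 4 (MTD-AR(1) case).** Let $q_1=1$ and identify $\mathbb R^2$ with $\mathbb C$. Then $U_t=\xi_tU_{t-1}$ with i.i.d. $\xi_t$. Writing $w_m=E\xi_t^m$, we have

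$$
\varepsilon_t=(\xi_t-w_1)U_{t-1},\qquad \varepsilon^*_{t,1}=(\bar\xi_{t+1}-\bar w_1)U_{t+1},
$$

both with covariance $(1-\rho^2)I_2/2$. For $s\ge2$, the matrix $e_te^{*T}_{t-s}$ is the map $x\mapsto\alpha x+\beta\bar x$, where

$$
\alpha=\frac{(\xi_t-w_1)(\xi_{t-s+1}-w_1)}{1-\rho^2}\prod_{j=1}^{s-2}\xi_{t-j}.
$$

The variable $\beta$ has modulus $|\alpha|$ and a uniform phase independent of $\alpha$. Any map of this form has determinant $|\alpha|^2-|\beta|^2$, and here $E|\alpha|^2=1$. Consequently, with independent standard normal $Z_j$,

$$
n\hat\psi_s\xrightarrow{d}\frac{1+\kappa_s}2Z_1^2+\frac{1-\kappa_s}2Z_2^2-\frac{Z_3^2+Z_4^2}2,\qquad
\kappa_s=|E\alpha^2|=\frac{|w_2-w_1^2|^2|w_2|^{s-2}}{(1-\rho^2)^2}.
$$

A wrapped Cauchy density has $w_2=w_1^2$, so its limit is exactly Laplace at every lag $s\ge2$.

## 5 Conclusion

For circular MTD-AR($p$) processes with $\rho>0$, we have determined the CACF, the CPACF and the spectral density at every mean direction, together with the fixed-lag limit laws of the sample functions. For $p\ge2$, outside four explicit families, the CACF has order $p(2p-1)$ for almost all weights. The CPACF identifies $p$, $q_p$ and $\rho a_p$ in all cases. We have not described the null set of weights on which the order may drop. Nonuniform marginals and lags that grow with the sample size are also outside the scope of this paper.

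## A Appendix

We begin with four lemmas.

**Lemma 1.** *For any prescribed symmetric matrix $\Gamma_0$, the last two relations in (3) have a unique solution. For fixed $\Gamma_0,\rho,\mu,q$, its entries are rational functions of $a$ that are continuous on the simplex.*

**Proof.** The equations for $k=1,\ldots,p$ form a closed affine system in $(\Gamma_1,\ldots,\Gamma_p)$. Since $\sum_i\|A_i\|=\rho<1$, their right-hand side is a contraction for the norm $\max_k\|\Gamma_k\|$. The system is therefore nonsingular, and Cramer's rule applies. The recursion determines all other $\Gamma_k$. $\square$

In Lemmas 2–4 we assume that $p\ge2$ and that $(\mu,q)$ is not exceptional. Write $c=\cos\mu$ and $\sigma=\sin\mu\ne0$. Both sets $\mathcal I_\pm=\{i:q_i=\pm1\}$ are nonempty. In Lemmas 2 and 3, $b_1,\ldots,b_p$ are independent indeterminates and $\mathbb K=\mathbb C(b_1,\ldots,b_p)$. By (4), $\Delta(z)=0$ means that $(P(z),N(z))$ lies on the irreducible conic

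$$
\mathcal C=\{(x,y)\in\mathbb C^2:(x-c)^2-y^2+\sigma^2=0\}.
$$

**Lemma 2.** *The polynomial $\Delta$ is irreducible over $\mathbb K$, and no ratio of two distinct roots belongs to $\mathbb C$.*

**Proof.** Over $\mathbb C(z)$, $P$ and $N$ are independent linear forms in $b$. An affine change of variables turns $\Delta$ into $uv+\sigma^2$, which is irreducible. Also $\Delta=1$ at $b=0$, so $\Delta$ has no nonconstant factor in $\mathbb C[z]$. By Gauss's lemma it is irreducible in $\mathbb C[b,z]$, and hence in $\mathbb K[z]$.

Suppose that two distinct roots have ratio $\gamma\in\mathbb C$. Then $\Delta(z)$ and $\Delta(\gamma z)$ have a common root, the same degree and the same constant term. Irreducibility gives $\Delta(\gamma z)=\Delta(z)$. The term $q_1b_1^2z^2$ forces $\gamma=-1$, so $\Delta$ is even.

Whenever $i<j$ and $q_i=q_j$, the term $2q_ib_ib_jz^{i+j}$ occurs in $\Delta$. Consecutive signs must therefore differ. If $q_1=-1$, this is (E3). If $q_1=1$, the term $-2cb_1z$ forces $c=0$, which is (E4). Both are excluded. $\square$

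**Lemma 3.** *The Galois group $\mathcal G$ of $\Delta$ over $\mathbb K$ contains the alternating group $\operatorname{Alt}(2p)$.*

**Proof.** We use two classical facts. First, $\mathcal G$ is the monodromy group of the roots over any nonempty Zariski open subset of $\mathbb C^p$ on which there are $2p$ distinct roots (Harris, 1979). Second, by Jordan's theorem, a doubly transitive permutation group that contains a transposition or a 3-cycle contains the alternating group (Dixon and Mortimer, 1996, Theorem 3.3A).

*Step 1: $\mathcal G$ is doubly transitive when $p\ge3$.* Define

$$
\mathcal W=\{(z_1,z_2)\in\mathbb C^2:z_1z_2\ne0,\ z_1^j\ne z_2^j\text{ for }1\le j\le p\},
$$

$$
\mathcal Y=\{(b,z_1,z_2)\in\mathbb C^p\times\mathcal W:\Delta(z_1)=\Delta(z_2)=0\}.
$$

By Lemma 2, there is a nonempty Zariski open set of $b$ on which $\Delta$ has $2p$ distinct roots and every ordered pair of distinct roots lies in $\mathcal W$. Over this set, the covering space of such pairs is a Zariski open subset of $\mathcal Y$. If $\mathcal Y$ is irreducible, the covering is connected, which is double transitivity. It remains to prove that $\mathcal Y$ is irreducible.

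Suppose that $i\ne j$ belong to $\mathcal I_+$. Since $z_1^iz_2^j-z_1^jz_2^i\ne0$ on $\mathcal W$, we may replace the coordinates $(b_i,b_j)$ by $(P(z_1),P(z_2))$. The same holds for $\mathcal I_-$ and $N$. If both sets have at least two elements, this gives

$$
\mathcal Y\cong\mathcal W\times\mathcal C\times\mathcal C\times\mathbb C^{p-4},
$$

which is irreducible.

Otherwise one set is a singleton $\{m\}$, and the other has at least two elements. Changing coordinates in the larger set identifies $\mathcal Y$ with the product of $\mathbb C^{p-3}$ and an open subset of

$$
\{(b_m,z_1,z_2,u_1,u_2):u_l^2=h(b_mz_l^m),\ l=1,2\}.\tag{10}
$$

If $\mathcal I_+=\{m\}$, then $u_l=N(z_l)$ and $h(x)=(x-c)^2+\sigma^2$. If $\mathcal I_-=\{m\}$, then $u_l=P(z_l)-c$ and $h(x)=x^2-\sigma^2$.

In both cases $h$ has two distinct nonzero roots. Thus $h(b_mz_1^m)$ and $h(b_mz_2^m)$ are nonconstant, square-free and coprime. Their square roots generate a field of degree four over $\mathbb C(b_m,z_1,z_2)$. The ring defined by the equations in (10) is free of rank four over $\mathbb C[b_m,z_1,z_2]$, so it embeds in that field. Hence (10) is irreducible, and so is $\mathcal Y$.

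*Step 2: $\mathcal G$ contains a transposition or a 3-cycle.* For $2\le m\le p$, form $\Delta$ from the first $m$ lags only and put $F_m(\lambda)=\lambda^{2m}\Delta(1/\lambda)$. Let $\mathcal G_m$ be the monodromy group of $F_m$ over the set where its roots are simple and nonzero. We prove three assertions.

(i) *If $q_{m-1}=q_m$, then $\mathcal G_m$ contains a transposition.* When only $b_{m-1}$ and $b_m$ are nonzero,

$$
F_m(\lambda)=\{\lambda^m-u(b_{m-1}\lambda+b_m)\}\{\lambda^m-u'(b_{m-1}\lambda+b_m)\}.
$$

Here $(u,u')=(e^{\mathrm i\mu},e^{-\mathrm i\mu})$ if $q_m=1$, and $(u,u')=(1,-1)$ if $q_m=-1$. In either case $u\ne u'$, so the factors have no common root. Take $ub_{m-1}=m$ and $ub_m=1-m+\delta$.

For $v\ne0$, a multiple root of $\lambda^m-v(m\lambda+1-m)$ satisfies $\lambda^{m-1}=v$, and substitution then gives $\lambda=v=1$. Thus at $\delta=0$ the first factor has a double root at $1$, and all other roots of $F_m$ are simple. For small $\delta$, the double root splits into

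$$
1\pm\sqrt{\frac{2\delta}{m(m-1)}}+O(\delta).
$$

A small circuit of $\delta$ around zero exchanges these two roots and fixes the rest.

(ii) *If $(q_1,q_2)=(1,-1)$ and $c\ne0$, then $\mathcal G_2$ contains a 3-cycle.* In this case $F_2=\lambda^4-2cb_1\lambda^3+b_1^2\lambda^2-b_2^2$. Its resolvent cubic, whose roots are $\lambda_1\lambda_2+\lambda_3\lambda_4$ and the two analogous sums, is

$$
y^2(y-b_1^2)+4b_2^2(y-\sigma^2b_1^2).
$$

Regard this as a polynomial in $b_2$ over $\mathbb C[y,b_1]$. Since $\sigma^2\notin\{0,1\}$, it is primitive and satisfies Eisenstein's criterion at $y-b_1^2$. The cubic is therefore irreducible over $\mathbb C(b_1,b_2)$. Thus $3$ divides $|\mathcal G_2|$, and an element of order three acting on four points is a 3-cycle.

(iii) *If $q_{m+1}\ne q_m$, each element of $\mathcal G_m$ extends to an element of $\mathcal G_{m+1}$ that fixes the two additional roots.* Take a loop in $(b_1,\ldots,b_m)$ that realizes the element, and set $b_{m+1}=\delta$. As $\delta\to0$,

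$$
F_{m+1}(\lambda)\to\lambda^2F_m(\lambda),\qquad \delta^{-2}F_{m+1}(\delta v)\to q_m(b_m^2v^2-1).
$$

The convergence is uniform along the loop and locally uniform in $\lambda$ and $v$. Fix a small $\delta\ne0$. By Rouché's theorem, $2m$ simple roots stay close to those of $F_m$ and undergo the same permutation. The other two are $\pm(\delta/b_m)\{1+o(1)\}$, and each returns to its starting value.

If the signs do not alternate, take the largest $m$ with $q_{m-1}=q_m$ and apply (i). If they alternate, then $q_1=1$ and $c\ne0$, because (E3) and (E4) are excluded, and we apply (ii). In both cases, repeated use of (iii) carries the cycle to $\mathcal G_p=\mathcal G$.

For $p\ge3$, Jordan's theorem completes the proof. For $p=2$, Lemma 2 gives transitivity and (ii) gives a 3-cycle. Hence $12$ divides $|\mathcal G|$, and $\mathcal G\supseteq\operatorname{Alt}(4)$. $\square$

The next lemma imposes the constraint $\sum_ib_i=\rho$, so that the binding density can be held fixed.

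**Lemma 4.** *Fix $\rho>0$, and put $b_i=\rho a_i$ with $a_p=1-\sum_{i<p}a_i$. Then $\chi$ is irreducible over $\mathbb K_0=\mathbb C(a_1,\ldots,a_{p-1})$.*

**Proof.** Let $\tau$ be a new indeterminate and put $b_i'=\rho a_i\tau^i$. Then

$$
\rho\tau^p=\sum_{i=1}^pb'_i\tau^{p-i},
$$

so $\mathbb K_0(\tau)=\mathbb C(b')(\tau)$ has degree at most $p$ over $\mathbb C(b')$. Since $\mathbb K_0(\tau)$ has transcendence degree $p$, the $b'_i$ are algebraically independent. Lemmas 2 and 3 thus apply to the polynomial (4) formed from $b'$, whose reciprocal roots are $\tau\lambda_1,\ldots,\tau\lambda_{2p}$.

Its Galois group $\mathcal G'$ over $\mathbb K_0(\tau)$ has index at most $p$ in $\mathcal G$. Now $\operatorname{Alt}(2p)$ has no proper subgroup of index at most $p$. Indeed, for $p\ge3$ it is simple and has order greater than $p!$, while $\operatorname{Alt}(4)$ has no subgroup of index two. Therefore $\mathcal G'\supseteq\operatorname{Alt}(2p)$, and $\mathcal G'$ permutes the products $\lambda_i\lambda_j$, $i<j$, transitively.

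These products are distinct. If two different pairs satisfied $\lambda_i\lambda_j=\lambda_k\lambda_l$, all four indices would differ. The 3-cycle $i\to j\to k\to i$ would then give $\lambda_j\lambda_k=\lambda_i\lambda_l$. Dividing the two equations yields $\lambda_i/\lambda_k=-1$, contrary to Lemma 2. Hence $\chi$ is irreducible over $\mathbb K_0(\tau)$, and so over $\mathbb K_0$. $\square$

**Proof of Theorem 1.** Realize (1) as

$$
\Theta_t=q_{J_t}\Theta_{t-J_t}+\nu_t\pmod{2\pi},
$$

where all $J_t$ and $\nu_t$ are independent, $\Pr(J_t=i)=a_i$, and $\nu_t$ has density $g$. The density of $\nu_1+q_p\nu_2$ dominates the convolution of $\min\{g(\cdot),1\}$ with $\min\{g(q_p\,\cdot),1\}$. This convolution is continuous and not identically zero, so it has a positive lower bound on some arc. For some $m$, the sum of $m$ independent copies of $\nu_1+q_p\nu_2$ therefore has density at least $\delta>0$ on the whole circle.

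On the event $J_1=\cdots=J_{2mp}=p$, the $p$ coordinates of the initial state receive independent increments of this kind. Hence the $2mp$-step kernel dominates $a_p^{2mp}\delta^p$ times Lebesgue measure, from every initial state. Such a minorization implies a unique invariant law and geometric convergence to it in total variation, uniformly in the initial state (Meyn and Tweedie, 1993, Theorem 16.2.4).

In the stationary version, for every integer $l\ne0$,

$$
|Ee^{\mathrm il\Theta_t}|\le|Ee^{\mathrm il\nu_t}|\,|Ee^{\mathrm il\Theta_t}|.
$$

The first factor on the right is less than one, so $\Theta_t$ is uniform. The addition formulas give $E(U_t\mid\mathcal F_{t-1})=\sum_iA_iU_{t-i}$. Finally, for a unit vector $v$, Jensen's inequality yields

$$
v^T\Sigma v=\frac12-E\Big(\sum_ia_iv^TDQ_iU_{t-i}\Big)^2\ge\frac12-\frac{\rho^2}2 .\qquad\square
$$

**Proof of Theorem 2.** Let $\mathbf A$ be the block companion matrix with first block row $(A_1,\ldots,A_p)$. Its eigenvalues are the $\lambda_i$, so it is invertible. Let $Y$ be the block column with entries $\Gamma_0,\Gamma_{-1},\ldots,\Gamma_{1-p}$. For $k\in\mathbb Z$, let $\widetilde\Gamma_k$ be the top block of $\mathbf A^kY$. Then $\widetilde\Gamma_k=\sum_iA_i\widetilde\Gamma_{k-i}$ for every $k$, and (3) gives $\widetilde\Gamma_k=\Gamma_k$ for $k>-p$.

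By the Cauchy–Binet formula, $\tilde r_k=4\det\widetilde\Gamma_k$ is a fixed linear functional of $(\wedge^2\mathbf A)^k$. Here $\wedge^2\mathbf A$ is the matrix of $2\times2$ minors of $\mathbf A$, whose eigenvalues are $\lambda_i\lambda_j$, $i<j$. The Cayley–Hamilton theorem gives

$$
\chi(B)\tilde r_k=0\qquad(k\in\mathbb Z).\tag{11}
$$

For $k>M-p$, only indices greater than $-p$ occur in (11). This proves (5).

Write $\Phi(z)^{-1}=\sum_{j\ge0}\Pi_jz^j$, with $\Pi_j=0$ for $j<0$. The $\Pi_j$ decay geometrically, so $U_t=\sum_j\Pi_j\varepsilon_{t-j}$ and $\Gamma_k=\sum_j\Pi_{j+k}\Sigma\Pi_j^T$. For distinct $\lambda_i$, partial fractions applied to $\operatorname{adj}\Phi/\Delta$ give

$$
\Pi_j=\sum_{i=1}^{2p}\lambda_i^j\,\frac{\operatorname{adj}\Phi(1/\lambda_i)}{\prod_{l\ne i}(1-\lambda_l/\lambda_i)}\qquad(j\ge0).
$$

Thus $\Gamma_k=\sum_i\lambda_i^kK_i$ for $k\ge0$. Each $K_i$ is singular, because $\Delta(1/\lambda_i)=0$. Formula (6) now follows from the identity for $2\times2$ matrices

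$$
\det\Big(\sum_iX_i\Big)=\sum_i\det X_i+\sum_{i<j}\operatorname{tr}\{\operatorname{adj}(X_i)X_j\}.\tag{12}
$$

For uniqueness, note that $\sum_iK_i=\sum_j\Pi_j\Sigma\Pi_j^T$ identically in $\Sigma$. Let $X$ be the difference of two symmetric solutions, and put $\Gamma_k^X=\sum_j\Pi_{j+k}X\Pi_j^T$. These matrices satisfy the last two relations in (3), with $\Gamma_0^X=0$. By Lemma 1 they all vanish. Hence $X=\Gamma^X_0-\sum_iA_i\Gamma^X_{-i}=0$. $\square$

**Proof of Theorem 3.** (a) Under (E1), all $A_i$ are diagonal. Under (E2), they are multiples of one orthogonal matrix. In both cases a single unitary matrix diagonalizes them all. The real matrices that it diagonalizes form a closed algebra that is stable under transposition. The contraction in Lemma 1 preserves this algebra, so the algebra contains every $\Gamma_k$.

After diagonalization, each of the two diagonal entries of $\Gamma_k$ satisfies a scalar recursion of order $p$. Their product has order at most $p^2$, by the Cayley–Hamilton theorem applied to the Kronecker product of the two companion matrices.

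Now assume (E3) or (E4), with $\sin\mu\ne0$. By (4), $\Delta$ is even, so its reciprocal roots can be written as $\pm\ell_1,\ldots,\pm\ell_p$. Put

$$
\chi^\circ(z)=\prod_{i=1}^p(1+\ell_i^2z)\prod_{i<j}(1-\ell_i^2\ell_j^2z^2).
$$

This polynomial has degree $p^2$, and its coefficients are polynomials in $a$. When the roots of $\Delta$ are simple, (6) gives $\chi^\circ(B)r_k=0$ for $k\ge p^2$.

At $a=(0,\ldots,0,1)$, $\Delta$ is either $(1-\rho e^{\mathrm i\mu}z^p)(1-\rho e^{-\mathrm i\mu}z^p)$ or $1-\rho^2z^{2p}$. Both have simple roots. The discriminant of $\Delta$ is therefore a nonzero polynomial in $a$, and weights with simple roots are dense. By Lemma 1, the recursion extends by continuity to all weights.

(b) By (5),

$$
H(z)=\chi(z)\sum_{k\ge0}r_kz^k
$$

is a polynomial of degree less than $M$, with $H(0)=1$. Its coefficients are real rational functions of $a$, by Lemma 1. Lemma 4 shows that $H$ and $\chi$ are coprime over $\mathbb K_0$ and that $\chi$ has simple roots. Their resultant and the discriminant of $\chi$ are thus nonzero rational functions of $a$.

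For almost all weights, it follows that $H/\chi$ has $M$ distinct poles. The order of the CACF is the degree of the reduced denominator of this generating function, so it equals $M$. The products $\lambda_i\lambda_j$ are distinct, and since $2p\ge4$, so are the $\lambda_i$. Hence (6) applies, and no $C_{ij}$ can vanish. $\square$

**Proof of Theorem 4.** Since $V_j\succeq\Sigma\succ0$ for all $j$, every $R_s$ is positive definite. Taking Schur complements at the two ends of $R_s$ gives

$$
\det V_{s-1}=\frac{\det R_s}{\det R_{s-1}}=\det V^*_{s-1},\tag{13}
$$

where $\det R_0=1$. Partial regression gives $\Xi_{s,s}=E(\varepsilon_{t,s-1}\varepsilon^{*T}_{t-s,s-1})(V^*_{s-1})^{-1}$. Hence $\psi_s=\det\Xi_{s,s}$.

Write $\Xi_s=(\Xi_{s,1},\ldots,\Xi_{s,s})$. The normal equations say that $\Xi_sR_s$ is the first block row of $R_s^+$. The remaining block rows of $R_s^+$ are the first $s-1$ block rows of $R_s$. Thus $R_s^+R_s^{-1}$ is the block companion matrix of $\Xi_s$. Its blocks have even size, so its determinant is $\det\Xi_{s,s}$. This proves (7).

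For $s\ge p$, (2) gives $\Xi_s=(A_1,\ldots,A_p,0,\ldots,0)$. The last assertions follow because $\det A_p=q_p\rho^2a_p^2$. $\square$

**Proof of Theorem 5.** The Fourier coefficients of $8\pi|\chi(e^{-\mathrm i\omega})|^2f_\Theta(\omega)$ are

$$
t_h=\sum_{l=0}^M\chi_l\,\{\chi(B)r\}_{h+l}.
$$

They are even in $h$, and (5) shows that they vanish for $h>M-p$. This proves (8). Summing the geometric series in (6) proves (9).

The spectral density matrix of $U_t$ is

$$
F(\omega)=\frac1{2\pi}\Phi(e^{-\mathrm i\omega})^{-1}\Sigma\{\Phi(e^{\mathrm i\omega})^T\}^{-1}.
$$

It is Hermitian and positive definite, as is its adjugate. For $2\times2$ matrices the adjugate is linear and $\det X=\frac12\operatorname{tr}\{\operatorname{adj}(X)X\}$. Therefore

$$
f_\Theta(\omega)=\frac12\int_{-\pi}^{\pi}\operatorname{tr}\{\operatorname{adj}(F(x))F(\omega-x)\}\,dx>0 .
$$

The Fejér–Riesz factorization of the numerator in (8) now gives a causal, invertible ARMA representation. Its orders are at most $M$ and $M-p=2p(p-1)$.

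Suppose that $p\ge2$ and $(\mu,q)$ is not exceptional. By Theorem 3(b), the numerator and denominator of (8) have no common factor for almost all weights. It remains to show that $t_{M-p}\ne0$ for almost all weights.

From (2), $\Gamma_0=\sum_iA_i\Gamma_{-i}+\Sigma$. Comparison with the recursion for $\widetilde\Gamma_0$ gives $\widetilde\Gamma_{-p}=\Gamma_{-p}+A_p^{-1}\Sigma$. By (5) and (11),

$$
t_{M-p}=\chi_M(r_{-p}-\tilde r_{-p})
=\chi_M\left\{r_p-\frac{4\det(A_p\Gamma_{-p}+\Sigma)}{q_p\rho^2a_p^2}\right\}.
$$

Here $\chi_M\ne0$ whenever $a_p>0$. As $a_p\downarrow0$, the matrix $\Gamma_{-p}$ stays bounded and $\Sigma\succeq(1-\rho^2)I_2/2$, so the expression in braces is unbounded. Thus $t_{M-p}$ is a nonzero rational function of $a$. $\square$

**Proof of Theorem 6.** By Theorem 1, a bounded function of finitely many consecutive $\Theta_t$ generates a stationary, geometrically $\phi$-mixing sequence. Its centered partial sums, divided by $\sqrt n$, are asymptotically normal with variance equal to the sum of the autocovariances (Billingsley, 1968, Theorem 20.1). The Cramér–Wold device gives the vector version. In particular, $\widehat\Gamma_k-\Gamma_k=O_p(n^{-1/2})$.

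(a) The matrix $\widehat\Gamma_0-\frac12I_2$ has trace zero, so (12) gives $\det\widehat\Gamma_0=\frac14+O_p(n^{-1})$. Applying (12) to $\Gamma_k+(\widehat\Gamma_k-\Gamma_k)$ yields

$$
\hat r_k-r_k=\frac1n\sum_{t=1}^n\eta_{k,t}+O_p(n^{-1}).
$$

With probability tending to one, $\widehat R_s$ is invertible. Put $\widehat\Xi_s=(\widehat\Gamma_1,\ldots,\widehat\Gamma_s)\widehat R_s^{-1}$. The companion matrix argument in the proof of Theorem 4 gives $\hat\psi_s=\det\widehat\Xi_{s,s}$. With $X_t=(U_{t-1}^T,\ldots,U_{t-s}^T)^T$, boundedness of the end effects gives

$$
(\widehat\Xi_s-\Xi_s)\widehat R_s=\frac1n\sum_{t=1}^n\varepsilon_{t,s}X_t^T+O(n^{-1}).
$$

The summands are centered, and $\widehat R_s^{-1}=R_s^{-1}+O_p(n^{-1/2})$. By partitioned inversion, the last block of $X_t^TR_s^{-1}$ is $\varepsilon^{*T}_{t-s,s-1}(V^*_{s-1})^{-1}$. Hence

$$
\widehat\Xi_{s,s}-\Xi_{s,s}=\frac1n\sum_{t=1}^n\varepsilon_{t,s}\varepsilon^{*T}_{t-s,s-1}(V^*_{s-1})^{-1}+O_p(n^{-1}).\tag{14}
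$$

By (12), $\hat\psi_s-\psi_s=n^{-1}\sum_t\zeta_{s,t}+O_p(n^{-1})$. The central limit theorem for $W_t$ proves (a).

(b) For $j\ge p$, the coordinates of $U_{t+1},\ldots,U_{t+j}$ span the same space as those of

$$
U_{t+1},\ldots,U_{t+p},\ \varepsilon_{t+p+1},\ldots,\varepsilon_{t+j}.
$$

The innovations in this list are orthogonal to $U_t,\ldots,U_{t+p}$, so $\varepsilon^*_{t,j}=\varepsilon^*_{t,p}$. For $s>p$, equation (14) therefore becomes

$$
\sqrt n\,\widehat\Xi_{s,s}=\Sigma^{1/2}\Big(\frac1{\sqrt n}\sum_{t=1}^ne_te^{*T}_{t-s}\Big)(V_p^*)^{-1/2}+o_p(1).
$$

Since $e^*_{t-s}$ is $\mathcal F_{t-1}$-measurable, the summands are martingale differences. Their normalized sums thus converge jointly to the $G_s$. By (13), $\det\Sigma=\det V_p=\det V_p^*$. Taking determinants proves the stated convergence.

The covariance matrix of $\operatorname{vec}G_s$ is

$$
\Omega_s=E\big[e^*_{t-s}e^{*T}_{t-s}\otimes E(e_te_t^T\mid\mathcal F_{t-1})\big].
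$$

The conditional law of $\Theta_t$ has a density, so the inner conditional covariance is almost surely positive definite. Also $E(e_t^*e_t^{*T})=I_2$. Hence $E(e_t^TLe^*_{t-s})^2>0$ for every nonzero matrix $L$, that is, $\Omega_s\succ0$.

The determinant is a quadratic form of signature $(2,2)$ on real $2\times2$ matrices. Diagonalizing it with respect to $\Omega_s$ gives two positive and two negative weights. Their sum is $E\det G_s$, which depends only on second moments. It therefore equals $E\det(e_te^{*T}_{t-s})=0$.

(c) The bounded vector $e^*_{t-s}$ is $\mathcal F_{t-s+p}$-measurable. Uniform ergodicity gives

$$
E(e_te_t^T\mid\mathcal F_{t-s+p})=I_2+O(\varrho^s)
$$

for some $\varrho<1$, with a nonrandom bound. Thus $\Omega_s=I_4+O(\varrho^s)$, and $G_s$ converges in law to a matrix with independent standard normal entries. The product of two such entries has characteristic function $(1+u^2)^{-1/2}$. The limiting determinant therefore has characteristic function $(1+u^2)^{-1}$, which is that of the Laplace law. $\square$
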